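# Causal Discovery of the Direct Causes and Effects of an Unobserved Target

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which direct causes and effects of a target can be identified when the target is a class label that is never observed. The target has finitely many states and may occupy any position in an unknown causal DAG. The other variables, the features, are continuous, and all mechanisms are nonparametric. Existing results on discrete hidden variables generally take the graph as known or restrict its shape. We give a complete answer for generic mechanisms. Two DAGs are indistinguishable from unlabeled data if and only if their feature subgraphs are Markov equivalent and they have the same *trimmed signature*, an invariant read from the target's Markov blanket. From any graph in such a class, a polynomial-time algorithm lists exactly the identifiable direct causes and effects. Under a simple condition on the blanket, unlabeled data determine the same CPDAG as labeled data.

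## 1 Introduction

Local causal discovery asks for the direct causes and effects of one target variable. Gao and Ji [1] motivate their Causal Markov Blanket (CMB) algorithm by targets such as class labels, and they leave hidden variables to future work. Related methods [2, 3] address the same task, and recent ones allow latent confounders and selection bias [4]. All of them need observations of the target, although labels are often the most expensive part of a dataset. The orientation tests of CMB suggest that labels may be dispensable. These tests compare the dependence of two features before and after conditioning on the target. Independence given a $k$-state variable bounds the rank of the feature density by $k$, and this bound is visible without labels.

Work on discrete hidden variables falls into two groups. The first takes the graph as known and identifies the distribution, from three independent views [5, 6, 7] or from more general sufficient conditions [8, 9, 10, 11]. The second learns the graph under restrictions. In measurement models [12, 13], features cause neither each other nor the hidden variables. In mixture models [14, 15], the hidden variable is a root and a parent of every feature. The closest result is that of Mazaheri et al. [15], who use rank tests to recover the feature graph of a mixture, even for binary features, when that graph is large relative to its degree. There the edges at the hidden variable are assumed, whereas here they are the object of interest. Hidden variables in more general positions have been studied under linearity [16].

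We allow an arbitrary DAG and prove the analogue of the Verma–Pearl equivalence theorem [17] for an unobserved target (Theorem 1). We then determine which edges at the target are identifiable (Theorem 2), and give a condition under which nothing is lost by omitting the labels (Theorem 3). To our knowledge, no such classification was known. The invariant is a modification of Studený's standard imset [18]. The proofs build on rank tests [14, 15], odds-ratio identities [8, 9], and the known ambiguity of two-view mixtures [6, 19].

## 2 Backgrounds

**Graphs.** Let $V$ be the set of features, $T$ the target, and $G$ a DAG on $V\cup\{T\}$. We write $G[V]$ for the subgraph on the features. Two DAGs are *equivalent*, written $G\sim G'$, if they have the same skeleton and V-structures [17]. The CPDAG of $G$ directs exactly those edges that have the same direction in all equivalent DAGs. An edge $a\to b$ is *covered* if $\mathrm{pa}(b)=\mathrm{pa}(a)\cup\{a\}$, and reversing it gives an equivalent DAG. A *sink* is a node without children.

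For each node $v$, put $F_v=(\{v\}\cup\mathrm{pa}(v))\setminus\{T\}$. Let $D$ consist of $T$ and its children. The sets $F_c$ with $c\in D$ are the *views*, and their subsets are the *faces*. The union of the views is the Markov blanket $\mathbf{MB}$ of $T$. The *base* of a child $c$ of $T$ is $S_c=F_c\setminus\{c\}$. The words comparable, maximal and chain refer to inclusion. For distinct $a,c\in D$, acyclicity gives

$$F_a\subseteq F_c\ \Longrightarrow\ c\ne T\text{ and }F_a\subseteq S_c. \tag{1}$$

So the views are distinct, and a chain of views remains a chain when its bases are added. The view of a sink in $D$, or of the last node of $D$ in a topological order, is maximal.

The *signature* of $G$ is the formal sum of sets

$$u_G=\delta_{F_T}+\sum_{c\in D\setminus\{T\}}(\delta_{F_c}-\delta_{S_c}).$$

Its *terms* are the sets with nonzero coefficient. The coefficients sum to 1, and the maximal terms are the maximal views.

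Two DAGs are equivalent exactly when they have the same sum $\sum_v(\delta_{\{v\}\cup\mathrm{pa}(v)}-\delta_{\mathrm{pa}(v)})$ [18]. The sets containing $T$ in this sum give $u_G$, and erasing $T$ from every set gives the sum for $G[V]$. Hence

$$G\sim G'\iff G[V]\sim G'[V]\text{ and }u_G=u_{G'}. \tag{2}$$

**Models.** The target has $k\ge2$ states and each feature takes values in $[0,1]$. A *model* assigns to each node $v$ a *mechanism* $\phi_v$, which is a positive continuous conditional density given the parents. With the supremum norm, the models form a Polish space $\Theta(G)$. Equivalent DAGs give the same joint densities, and the change of parameters between them is a homeomorphism.

We regard a function of the label $t$ and the feature values $x$ as an $\mathbb R^k$-valued function of $x$. Products are entrywise and are also written $\circ$. The joint density is $P=\prod_v\phi_v$, and only $p=\mathbf 1^\top P$ is observed. Two models *agree* if their joint densities are equal up to a permutation of the labels.

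Suppose the view of $c\in D$ is comparable with all views. *Averaging at $c$* is the following operation.

- If $c\ne T$, let $\sigma(x_{S_c})$ be the product of the mechanisms with smaller views, normalized to sum to 1. Replace $\phi_c$ by $\sigma^\top\phi_c$ and delete $T\to c$.
- If $c=T$, replace $\phi_T$ by its integral over the features and delete all edges into $T$.

Averaging is continuous. It is also open: a small change of its output can be matched by making the same changes to the other mechanisms and adding to $\phi_c$ a small function independent of $t$ (of $x$, if $c=T$). If $F_c$ is the only maximal view, averaging preserves $p$, and we call it *absorbing* $c$.

**Genericity.** The *$w$-slice at $\xi$* is the list of mechanisms involving the feature $w$, with $x_w$ set to $\xi$. It lies in the affine space $\mathcal A_w$ of all such lists of continuous functions, of any sign, in which each $\phi_v$ with $v\ne w$ is normalized. A *polynomial* on $\mathcal A_w$ is a finite sum of bounded multilinear forms evaluated on the diagonal. Evaluations, products and integrals of mechanisms give polynomials.

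A model is *full* if, for every $w$, no nonzero polynomial on $\mathcal A_w$ vanishes at all the $w$-slices. We use this through **substitution**: if a polynomial identity in the $w$-slice holds for all $\xi$, with coefficients independent of $\xi$, then it holds on all of $\mathcal A_w$.

A model is *generic* if it is full and remains full under every sequence of three operations: passing to an equivalent DAG, deleting a feature sink, and absorbing. Genericity takes the place of faithfulness. It is a polynomial version of the completeness conditions used with instrumental variables [20]. As in [21], we call a property typical if it holds on a *residual* set, one containing a countable intersection of dense open sets.

**Lemma 1.** *The generic models form a residual subset of $\Theta(G)$.*

*Proof.* The three operations generate finitely many maps, all continuous and open. Such maps pull residual sets back to residual sets, so it suffices to treat fullness.

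Fix $w$ and a dense sequence $(a_j)$ in $\mathcal A_w$. Consider the polynomials $\Phi$ that have degree at most $d$, are bounded by $d$ on the unit ball around $a_1$, and satisfy $\Phi(a_j)=1$. Let $E_{d,j}$ be the set of models whose $w$-slices are all zeros of one such $\Phi$. These sets cover all failures of fullness at $w$. By polarization, the polynomials are uniformly Lipschitz on bounded sets, so every sequence of them has a subsequence converging pointwise to another of them. Thus $E_{d,j}$ is closed.

Models $\theta$ that are polynomial in $x_w$ are dense. For such a model, put $\ell_n(\xi)=\xi^n-1/(n+1)$ and add

$$\frac{\ell_n(x_w)}{\ell_n(2)}\,\bigl(a_j-\theta|_{x_w=2}\bigr)$$

to the mechanisms involving $w$. This preserves normalization and tends to zero with $n$. The new slices form a polynomial curve that passes through $a_j$ at $\xi=2$. A polynomial vanishing on that curve for $\xi\in[0,1]$ therefore vanishes at $a_j$. So $E_{d,j}$ has empty interior. □

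## 3 Causal Discovery without Observing the Target

A set $Z\subseteq V$ is a *silent cut* if it is comparable with every term of $u_G$, and no three pairwise incomparable terms contain it. The **trimmed signature** $\tau_G$ is obtained from $u_G$ by dropping the terms that are silent cuts.

We show that unlabeled data determine exactly $\tau_G$ and the equivalence class of $G[V]$. The argument has three steps: 1) read the feature graph from ranks, 2) compare two models with the same $p$ by deleting common sinks, and 3) connect any two graphs with the same invariants by changes that preserve $p$. Primes refer to a second model, on a DAG $G'$.

**Step 1: Read the feature graph from ranks.** For features $y,z$, let $\mathrm{rank}(y,z\mid C)$ be the supremum, over $x_C$, of the rank of the marginal density $p(x_y,x_z,x_C)$ as a kernel in $(x_y,x_z)$. It is at most $k$ if $y$ and $z$ are independent given $C$ or given $C\cup\{T\}$.

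**Lemma 2.** *The following hold in a generic model.*

*(a) Let a feature $y$ and another node $z$ lie in $\{v\}\cup\mathrm{pa}(v)$, and let $C$ be a set of other nodes with $v\in C\cup\{y,z\}$. For each value of $C$, the marginals $\xi\mapsto P(y=\xi,z=\eta,C)$ for distinct $\eta$ are linearly independent.*

*(b) If $w\in F_c$ and $c\in E\subseteq D$, then the values of $\prod_{a\in E}\phi_a$ span $\mathbb R^k$ as $x_w$ alone varies.*

*(c) Suppose $T$ has a child. Given all other features, the rank of $y,z$ is infinite if they lie in a common $F_v$. Otherwise it is $k$ if both lie in $\mathbf{MB}$, and 1 if not.*

*Proof.* (a) Suppose $\sum_i\lambda_iP(\xi,\eta_i,C)=0$ for all $\xi$. In an actual $y$-slice, multiply $\phi_v$ by a function of $z$ that is 1 at $\eta_1$ and 0 at the other $\eta_i$. If $v\ne y$, restore normalization at values of $v$ that do not occur in the identity. This is possible unless $v=z=T$, in which case we replace $\phi_T$ by the indicator of $\eta_1$. Substitution gives $\lambda_1=0$, and likewise every $\lambda_i=0$.

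(b) In a linear relation among the entries, substitute each unit vector for the value of $\phi_c$.

(c) A common $F_v$ with $v\ne T$ is covered by (a). Suppose $y,z\in F_T$, and write $p=\phi_T^\top\alpha$. By (b), $\alpha$ is not a multiple of $\mathbf 1$ at some point, and hence at all nearby values of $x_z$. At finitely many such values, substituting vectors of sum 1 for $\phi_T$ in the $y$-slice makes the values of $p$ arbitrary. So the rank is infinite.

If there is no common $F_v$, then $p=\alpha(x_y)^\top\beta(x_z)$ once the other features are fixed. When $y,z\in\mathbf{MB}$, both factors span $\mathbb R^k$ by (b). A feature outside $\mathbf{MB}$ enters only through a scalar factor. □

We will often align sinks. Suppose every unshielded triple of $G'$ through $v$ is a V-structure exactly when $v$ is its middle node. Then directing all edges at $v$ into $v$ gives an equivalent DAG. We say that a sink $v$ of $G$ can be *aligned* if it is a sink with the same parents in some DAG equivalent to $G'$.

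**Lemma 3.** *Let two generic models have the same $p$.*

*(a) $G[V]\sim G'[V]$. If the models agree, then $G\sim G'$.*

*(b) A feature sink of $G$ outside $\mathbf{MB}\cup\mathbf{MB}'$ can be aligned.*

*(c) Suppose $G'$ has at least two maximal views. Then every feature sink of $G$ outside $D$ lies outside $\mathbf{MB}\cup\mathbf{MB}'$. If $G$ has only one maximal view $F_c$, then $c\ne T$ and $c\notin\mathbf{MB}'$.*

*Proof.* (a) Nonadjacent nodes of $G$ are independent given the parents of the later one in a topological order. This set contains the middle node of every unshielded non-collider between them. For two features this gives a finite rank. By Lemma 2(a), they are nonadjacent in $G'$, and such a middle feature is not their common child in $G'$. Symmetry gives the first claim. If the models agree, the same argument applies to all nodes, with independence in place of finite rank.

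(b) Unshielded triples of features have the same type in both graphs by (a). A triple $v,y,T$ is not a V-structure of $G'$, because $v\notin\mathbf{MB}'$.

(c) Let $v$ be a feature sink of $G$ whose density given all other features depends only on $x_{F_v}$. We claim that $v\notin\mathbf{MB}'$. Otherwise Lemma 2(c) for $G'$ gives $\mathbf{MB}'\subseteq F_v$. Let $b$ be the last child of $T$ in a topological order of $G'$. Choose $y\in\mathbf{MB}'\setminus F'_b$, and let $C$ consist of the other features preceding $b$. Then $\mathrm{rank}(b,y\mid C)\le k$. But $b,y\in F_v$ and $v\in C\cup\{b,y\}$, contradicting Lemma 2(a) for $G$.

The claim applies to feature sinks outside $D$, which also lie outside $\mathbf{MB}$. This proves the first statement.

Now let $F_c$ be the only maximal view. If $c=T$, first absorb it, so that $T$ is isolated. Repeatedly align and delete feature sinks outside $D$. The nonempty set $\mathbf{MB}'$ loses no member, so we reach a feature sink in $D$. Thus $c\ne T$, this sink is $c$, and the claim applies to it. □

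**Step 2: Compare two models.** Throughout this step, both models are generic and have the same $p$. We first show how to align a child of the target.

**Lemma 4.** *Let $b$ be a sink of $G$ and a child of $T$. Suppose $P'=\alpha'\circ(L\phi_b)$, where $\alpha'$ is positive, continuous and independent of $x_b$, and $L(x_{S_b})$ is a continuous invertible matrix. Then $b$ can be aligned.*

*Proof.* Let $y\in F_b$ and $C\subseteq V\setminus\{y\}$, with $b\in C\cup\{y\}$. We claim that $T$ and $y$ are dependent given $C$ under $P'$. Independence would give

$$P'_1(\eta,x_C)\,P'_2(\eta',x_C)=P'_2(\eta,x_C)\,P'_1(\eta',x_C)$$

for values $\eta,\eta'$ of $y$. This is a polynomial identity in the $b$-slice of the first model; if $y=b$, we hold $\eta'$ fixed. That slice consists of $\phi_b$ alone and is unconstrained, so any continuous function may be substituted for $L\phi_b$. Double its first entry at $y=\eta$ and leave it unchanged at $y=\eta'$. Only the left side doubles, a contradiction.

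Taking $y=b$ shows that $b$ is adjacent to $T$ in $G'$. Taking $y\in S_b$ shows that every unshielded triple $y,b,T$ is a V-structure. A feature $y\notin F_b$ is independent of $b$ given all other nodes under $P'$, so Lemma 2(a) excludes $b\to T\leftarrow y$. Lemma 3(a) handles triples of features. □

For a nonempty set $N$ of features, an *$N$-box* chooses two values for each feature in $N$ and one value for every other feature. Its corners divide into even and odd ones. If $N$ is not a face, then $P_i/P_j$ is a product of functions that each omit a feature of $N$. Hence

$$\prod_{\text{even}}P_i\prod_{\text{odd}}P_j=\prod_{\text{even}}P_j\prod_{\text{odd}}P_i. \tag{3}$$

We call the models *linked over $S$* if $\mathbf{MB}\not\subseteq S$ and $P'=M(x_S)P$ for a continuous invertible matrix $M$. By Lemma 2(b), $P$ then spans $\mathbb R^k$ for each fixed $x_S$. So $M$ is unique, and $\mathbf 1^\top M=\mathbf 1^\top$. The posteriors $P/p$ and $P'/p$ depend only on the blankets, so features outside $\mathbf{MB}\cup\mathbf{MB}'$ can be dropped from $S$.

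**Lemma 5.** *Suppose $P'=M(x_S)P$ with $M$ continuous and invertible.*

*(a) A set $N\not\subseteq S$ is a face of $G$ if and only if it is a face of $G'$. In particular, being linked is symmetric.*

*(b) If two maximal views of $G$ are not contained in $S$, then the models agree.*

*Proof.* Put $q=\prod_{c\in D}\phi_c$. If $N$ is not a face of $G'$, then (3) holds for $Mq$. Choose $w\in N\setminus S$ and let one of its two values vary. Call the corresponding corners *moving*. The matrices $M$ do not move.

By substitution, we may treat the distinct vectors $\phi_c(\cdot)$ with $c\in D$ and $w\in F_c$ that occur at moving corners as independent unknowns. Indeed, the normalization of a feature's mechanism can be restored off the box. The constraint $\mathbf 1^\top\phi_T=1$ is immaterial, because the identity is homogeneous in each vector.

(a) If $N$ is a face of $G$ but not of $G'$, the vectors $Mq$ at the moving corners can be chosen freely. This violates (3). The converse follows by using $M^{-1}$.

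(b) Let $m_i,m_j$ be distinct rows of $M$ at some point, and suppose $m_i$ has two nonzero entries.

First suppose that some $w\notin S$ lies in two maximal views $F_a,F_c$. Their union $N$ is not a face of $G$, nor of $G'$ by (a). Take an $N$-box with the given point as a moving corner. Give the unknowns occurring at this corner nonzero values such that $m_iq=0$ and $m_jq\ne0$ there. This is possible because the hyperplane $m_iq=0$ is neither a coordinate hyperplane nor the hyperplane $m_jq=0$.

Every other moving corner differs from this one on $F_a$ or on $F_c$, so it still carries a free vector. The entries of $Mq$ at those corners are therefore nonzero polynomials, and they can all be made nonzero at once. Exactly one side of (3) then vanishes, a contradiction.

Otherwise there are $w,z\in\mathbf{MB}\setminus S$ with no common view. Fix the other features and write $q=\alpha(x_w)\circ\beta(x_z)$. For any two values $\beta,\tilde\beta$ of the second factor, (3) and substitution give a constant $\gamma>0$ such that

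$$[m_i(\alpha\circ\beta)]\,[m_j(\alpha\circ\tilde\beta)]=\gamma\,[m_j(\alpha\circ\beta)]\,[m_i(\alpha\circ\tilde\beta)]\qquad\text{for all }\alpha\in\mathbb R^k.$$

The linear form $m_i\circ\beta$ is not proportional to $m_j\circ\beta$, so it is proportional to $m_i\circ\tilde\beta$. Two entries of $\beta(x_z)$ thus have constant ratio, contradicting Lemma 2(b).

So every row of $M$ has one nonzero entry. Since $M$ is invertible and its columns sum to 1, it is a permutation matrix. By continuity it is constant. □

Two models that do not agree must therefore have a special shape. A *common top* of $G$ and $G'$ is a set $U$ of nodes with the following properties.

1. In both graphs, $U$ contains the children of its members, and each member has the same parents in both.
2. $U$ meets $D$, and the views of $U\cap D$ split into two chains, one of which may be empty.
3. Every other view of either graph, called a *lower* view, lies inside all views of $U\cap D$.

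**Lemma 6. The Common Top.** *Suppose the models do not agree. After passing to equivalent DAGs, the following hold.*

*(a) If both graphs have at least two maximal views, they have a common top.*

*(b) If the models are linked over $S$, the graphs have a common top in which one chain and all lower views lie inside $S$.*

*Proof.* We use induction on $|V|$, proving (a) before (b). Replacing the smaller graphs by equivalent ones is harmless, because appending the same sinks preserves equivalence.

A feature sink outside both blankets can be aligned, deleted, and later added to $U$. Its mechanism is determined by $p$, so the smaller models still do not agree. A link also survives the deletion. We may therefore assume that neither graph has such a sink.

(a) By Lemma 3(c), $G$ has a sink $b$ that is a child of $T$. By Lemma 2(c), every $F'_v$ containing $b$ lies in $F_b$. Write $P=\alpha\circ\phi_b$ and $P'=\alpha'\circ\beta'$, where $\beta'$ is the product of the mechanisms of $G'$ involving $b$. Then

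$$\alpha^\top\phi_b=\alpha'^\top\beta'.$$

Fix $x_{S_b}$. Since $\mathbf{MB}\not\subseteq F_b$, both $\alpha$ and $\phi_b$ span $\mathbb R^k$. The two sides are thus rank factorizations of one kernel of rank $k$, and

$$\alpha'=M\alpha,\qquad \beta'=M^{-\top}\phi_b$$

for an invertible $M(x_{S_b})$. It is continuous, because $k$ independent values of $\alpha$ remain independent under small changes of $x_{S_b}$.

Align $b$ by Lemma 4 and repeat the argument. Now $\alpha$ and $\alpha'$ are the joint densities with $b$ deleted, and they are linked over $S_b$. They do not agree, since otherwise $M$ would be a constant permutation and the original models would agree. Apply (b) to them, and add $F_b$ to the chain lying inside $S_b$.

(b) If both graphs have at least two maximal views, apply (a). There are then exactly two maximal views, the largest members of the two chains. By Lemma 5(b), one of them lies inside $S$, as required.

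If one graph has a single maximal view, that view is not contained in $S$, so it is a face of the other graph. By Lemma 3(c), the other graph also has a single maximal view, and by Lemma 5(a) the two are equal. Call this set $F$. We may assume $S\subsetneq F$.

List $D$ in topological order as $c_1=T,\dots,c_m$. Then $F_{c_m}=F$ and $c_m$ is the only sink. Let $K=\{c_j,\dots,c_m\}$, where $j$ is least such that $S_{c_i}=F_{c_{i-1}}$ for all $i>j$. The set $K$ is a clique whose members have the same parents outside $K$. No edge leaves $K$, because a path from its head to $c_m$ would re-enter $K$ through one of those parents and close a cycle. So $K$ can be reordered freely within the equivalence class.

If $T\in K$, put $T$ last, making it a sink with parents $F$. If $T\notin K$, then $R=F\setminus K$ is not a face of $G-K$. Indeed, all remaining views lie in $R$, and a view equal to $R$ would have to be $F_{c_{j-1}}$, contrary to the choice of $j$. Define $K'$ and $R'$ in the same way.

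*Case 1: $T$ is a sink in both graphs.* Take $U=\{T\}$.

*Case 2: in one graph, say $G$, we have $T\notin K$ and some $b\in K\setminus S$.* Put $b$ last. Since $S\subseteq S_b$, Lemma 4 applies with $L=M\,\mathrm{diag}\bigl(\prod_{c\in D\setminus\{b\}}\phi_c\bigr)$. Align $b$ and integrate it out. The relation $P'=MP$ persists.

*Case 3: neither of the above.* By symmetry, assume $T\notin K'$. Then $K'\subseteq S$, and either $T$ is the sink of $G$ or $K\subseteq S$. Put

$$Q=\int MP\,dx_{K'}.$$

This is the joint density of $G'-K'$, so it satisfies (3) on $R'$-boxes.

Let $c$ be the sink of $G$, write $P=\alpha\circ\phi_c$, and fix the features outside $K'$. Let $h(x_{K'})$ be any continuous vector function, subject to $\mathbf 1^\top h=0$ if $c=T$, and to $\int h\,dx_c=0$ if $c\in K'$. We claim that

$$I(h)=\int M(\alpha\circ h)\,dx_{K'}\quad\text{is a multiple of }Q. \tag{4}$$

Choose $w\in F\setminus S$, so that $w\in R'$ and $w\ne c$. Take an $R'$-box with the fixed point as a moving corner. In the $w$-slice, add $\chi h$ to $\phi_c$. Here $\chi(x_{R'\setminus\{w\}})$ is continuous, equals 1 at that corner and 0 at the other moving corners, and has zero integral over $x_c$ if $c\in R'$. Normalization is preserved, so (3) still holds. Only one corner has changed, from $Q$ to $Q+I(h)$. This proves (4).

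If $c=T$, then $\alpha=p\mathbf 1$. The choice $h=M^{-1}(e_1-e_2)$ makes $I(h)$ a nonzero multiple of $e_1-e_2$. This contradicts (4), since $Q$ is positive. So $T\notin K$, and any member of $K$ can serve as $c$.

If some $c\in K$ lies outside $K'$, choose $h$ with $\alpha\circ h=M^{-1}e_1$. Then $I(h)=e_1$, again a contradiction. Hence $K\subseteq K'$, and by symmetry $K=K'$.

Finally, take any $c\in K$. Since $\alpha$ does not involve $x_c$ and $\mathbf 1^\top M=\mathbf 1^\top$, the entries of $I(h)$ sum to zero. By (4), $I(h)=0$. But $\alpha\circ h$ ranges over all continuous functions with zero $x_c$-integral, so $M$ does not depend on $x_c$. Order $K$ identically in both graphs and integrate it out. The relation $P'=MP$ persists, with $S$ replaced by $S\setminus K$.

In Cases 2 and 3, the deleted views form a chain above all remaining views. If the remaining blanket lies inside $S$, so does the other one, by Lemma 5(a). The deleted nodes are then the required top, with its second chain empty. Otherwise the smaller models are linked, and by uniqueness of $M$ they do not agree. Apply (b) to them, keep the chain that lies inside $S$, and add the deleted views to the other chain. □

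**Step 3: Remove what cannot be seen.** A node $c\in D$ is *silent* if $F_c$ is comparable with all views, and no three pairwise incomparable views contain it. A *silent deletion* removes $T\to c$, or all edges into $T$ if $c=T$. Absorbing is a special case. The *uniform model* is the one whose mechanisms are all constant.

**Lemma 7.** *Let $G_0$ arise from $G$ by a silent deletion. Then $\tau_{G_0}=\tau_G$. Moreover, there is a continuous open map from a neighborhood of the uniform model in $\Theta(G)$ to $\Theta(G_0)$ that preserves $p$ and sends the uniform model to the uniform model.*

*Proof.* By Dilworth's theorem, the views strictly above $F_c$ split into two chains. The signature changes only at $F_c$ and $S_c$, or at $F_T$ and $\emptyset$. By (1), these sets are silent cuts before and after the deletion. They do not affect whether any other term is silent, so $\tau$ is unchanged.

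Consider a chain with nodes $c_1,\dots,c_m$ in increasing order. A positive continuous function $f(x_{F_{c_m}})$ is a product of mechanisms for these nodes exactly when two conditions hold:

- for each $i$, integrating out $c_{i+1},\dots,c_m$ leaves a function of $x_{F_{c_i}}$;
- integrating out all of them leaves $\mathbf 1$.

The mechanisms are the successive ratios of these integrals. Both conditions survive when each entry of $f$ is replaced by an affine combination of entries with coefficients depending on $x_{F_c}$, because $F_c$ lies in every $S_{c_i}$.

Let $f,g$ be the products for the two chains, with $\mathbf 1$ for an empty chain. Let $\rho(x_{F_c})$ be the normalized product of the other mechanisms of $D$, and let $\bar\rho$ be the same vector after averaging at $c$. Averaging does not change the normalizing sum. Put $d=\bar\rho-\rho$ and

$$\bar f_t=\frac{\rho_tf_t+d_t\,\rho^\top f}{\bar\rho_t},\qquad \bar g_t=g_t-d^\top g.$$

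Since $\mathbf 1^\top d=0$, these are affine combinations, and

$$\sum_t\bar\rho_t\bar f_t\bar g_t=\sum_t\rho_tf_tg_t.$$

Exchanging $\rho$ and $\bar\rho$ inverts the transformation. With all other mechanisms held fixed, it is therefore a homeomorphism between open neighborhoods of the uniform model. Follow it by averaging at $c$. □

A silent node may appear only after some edges are reversed. The next lemma finds these reversals.

**Lemma 8.** *Let $Z$ be a silent cut. Then $G$ is equivalent to a DAG, said to be adapted to $Z$, in which every view and base is comparable with $Z$, and no three pairwise incomparable views contain $Z$. Its edges at $T$ are those of $G$, unless it has $F_T\supsetneq Z$.*

*Proof.* Call a view or base *bad* if it is incomparable with $Z$. A bad set has coefficient zero, so it is both a view and a base. Starting from a bad set, repeatedly pass from a base $S_y$ to the view $F_y$. The first set reached that is not bad contains $Z$, so the last node added lies in $Z$.

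Among the children $y\in Z$ of $T$ with a bad base, choose one with the smallest base, and write $S_y=F_a$ with $a\in D$. If $a\in Z$, then $S_a$ would be a smaller bad base. So $a\notin Z$. The edge $a\to y$ is covered, and reversing it reduces the number of edges entering $Z$. Repeating this removes all bad sets. If $a=T$ ever occurs, then $F_T$ contains a feature outside $Z$. Since $F_T$ only grows, it ends as a proper superset of $Z$.

Suppose three pairwise incomparable views contain $Z$. If one of them is a base $S_c$, replace it by $F_c$; by (1), the three remain incomparable. This ends with three incomparable terms containing $Z$, which is excluded. □

In an adapted DAG, each child $c$ of $T$ has $F_c\subseteq Z$ or $S_c\supseteq Z$. If $F_T\supseteq Z$, only the latter is possible.

A *level* is a silent cut that equals the intersection of the terms of $\tau_G$ containing it, where the empty intersection is $V$. Every silent cut $Z$ *belongs to* a level, namely the intersection of the terms of $\tau_G$ containing $Z$.

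Any intersection of terms of $\tau_G$ is comparable with every silent cut, because the cut either lies inside all those terms or contains one of them. Also, incomparable terms of $u_G$ are never trimmed. Hence the levels form a chain and depend only on $\tau_G$. A level containing no term of $\tau_G$ is called the *bottom level*. There is at most one.

---

**Algorithm 1** Identifiable Direct Causes and Effects

1. **Input:** a DAG $G$ and its target $T$. Compute $\tau_G$ and its levels.
2. **For** each level $B$, carry out lines 3–6.
3. Let $H$ be $G$ adapted to $B$.
4. If $\mathrm{pa}_H(T)\supsetneq B$, go to the next level. Otherwise set $G\leftarrow H$.
5. While the views inside $B$ have a single maximal member $F_c$ and $c\ne T$, delete $T\to c$.
6. If $F_T$ is the only view inside $B$, set $\mathrm{pa}(T)\leftarrow B$.
7. Call the final graph $G^*$. List the directed edges at $T$ in its CPDAG.
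8. If there is a bottom level $B$, and $\mathrm{pa}(T)=B$ in some DAG equivalent to $G^*$, remove the edges between $T$ and $B$ from the list.
9. **Return** the list.

---

**Lemma 9.** *$G^*$ is obtained from $G$ by equivalences, silent deletions and their inverses. Its signature depends only on $\tau_G$.*

*Proof.* Line 5 makes silent deletions. At line 6, every base contains $B$, so the new graph is acyclic. A silent deletion at $T$ takes the old and new graphs to the same graph. This proves the first statement, and shows that $\tau$ never changes.

The pass for $B$ ends in one of two ways.

- The views inside $B$ have at least two maximal members. These are incomparable terms, hence terms of $\tau$. Every term of $u$ properly inside $B$ lies in one of them, so it does not belong to $B$. Sets containing $B$ come only from children with $S_c\supseteq B$, so $\sum_{F\supseteq B}u(F)=0$.
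- The pass stops at line 4, or line 6 applies. Then every term contains $B$, and the same sum is 1.

The second outcome occurs exactly when $B$ is the bottom level. In both outcomes, no silent term other than $B$ belongs to $B$.

The pass changes coefficients only at sets belonging to $B$, and the changes sum to zero. Any other level lies in all of these sets or in none, so the conclusions for other levels are undisturbed. Thus

$$u_{G^*}=\tau_G+\sum_{\text{levels }B}m_B\,\delta_B,$$

and the known sums determine the coefficients $m_B$, from the largest level down. □

**Case Study.** We illustrate the theorems below on three features $a,b,z$.

1) Let $G$ have edges $a\to T\leftarrow z$ and $T\to b\leftarrow z$. Then $u_G=\delta_{az}+\delta_{bz}-\delta_z$ and $\tau_G=\delta_{az}+\delta_{bz}$. Here $G^*=G$, and Algorithm 1 returns all three edges at $T$. Both causes and the effect are identified, although the target has only one child.

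2) Add the edge $a\to z$. An equivalent DAG now has $\mathrm{pa}(T)=\{z\}$, the bottom level, and $T$ is silent in it. Unlabeled data cannot in general decide whether $T$ and $z$ are adjacent.

3) Take $a\to z\to b$ with $a\leftarrow T\to b$. As in the second example, the only separation between two features is that of $a$ and $b$ by $\{z,T\}$. But now $\tau=\delta_a+\delta_{bz}-\delta_z$, so the two graphs are distinguishable. The trimmed signature carries more information than the separations between features.

We call $G$ and $G'$ *indistinguishable* if, for all residual sets $\mathcal R\subseteq\Theta(G)$ and $\mathcal R'\subseteq\Theta(G')$, some model in $\mathcal R$ and some model in $\mathcal R'$ have the same $p$. No typical assumption, however strong, lets unlabeled data always tell such graphs apart.

**Theorem 1. Equivalence without Labels.** *For DAGs $G$ and $G'$ on $V\cup\{T\}$, the following are equivalent.*

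1. *Some generic model on $G$ and some generic model on $G'$ have the same feature density.*
2. *$G[V]\sim G'[V]$ and $\tau_G=\tau_{G'}$.*
3. *$G$ and $G'$ are connected by equivalences, silent deletions and their inverses.*
4. *$G$ and $G'$ are indistinguishable.*

*Proof.* *1 ⇒ 2.* Lemma 3(a) gives $G[V]\sim G'[V]$. We prove $\tau_G=\tau_{G'}$ by induction on $|V|$. Absorb in each model until $T$ is isolated or there are at least two maximal views. This preserves $p$, $\tau$ and genericity. If $T$ is isolated in both, both trimmed signatures are zero. Otherwise Lemma 3(c) shows that both graphs have at least two maximal views.

If the models agree, then $G\sim G'$ and (2) applies. If not, Lemma 6(a) gives a common top $U$. When $T\in U$, the signatures are equal.

When $T\notin U$, delete $U$ to obtain generic models on smaller graphs $H,H'$ with the same feature density. By induction, $\tau_H=\tau_{H'}$. Write $u_G=u_H+u_U$ and $u_{G'}=u_{H'}+u_U$. Let $Z$ be the union of the lower views of both graphs. The terms of $u_H$ and $u_{H'}$ lie inside $Z$. By (1), the terms of $u_U$ contain $Z$ and lie on two chains. Hence $\tau_G$ is $\tau_H$ plus the part of $u_U$ on terms that are incomparable with another term of $u_U$. The same formula holds for $G'$.

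*2 ⇒ 3.* By Lemma 9 and (2), Algorithm 1 takes $G$ and $G'$ to equivalent graphs.

*3 ⇒ 4.* Call a set $E$ of feature densities *large for $G$* if the models with $p\in E$ are residual in some open neighborhood of the uniform model.

A continuous open map between Polish spaces pulls residual sets back to residual sets. It also sends residual sets to residual subsets of its range. Indeed, the image of a dense $G_\delta$ set is analytic and so has the Baire property [22]. It is not meager in any nonempty open part of the range, because preimages of meager sets are meager.

By Lemma 7, largeness is therefore preserved by every move in statement 3. The set of densities arising from $\mathcal R$ is large for $G$, hence for $G'$. So it contains the density of a model in $\mathcal R'$.

*4 ⇒ 1.* Take $\mathcal R$ and $\mathcal R'$ to be the generic models, using Lemma 1. □

A directed edge at $T$ is *identifiable* if it occurs in every DAG indistinguishable from $G$.

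**Theorem 2. Soundness and Completeness of Algorithm 1.** *Algorithm 1 returns exactly the identifiable edges at $T$.*

*Proof.* Every DAG equivalent to $G^*$ is indistinguishable from $G$, so identifiable edges are listed at line 7. If the condition of line 8 holds, take the equivalent DAG with $\mathrm{pa}(T)=B$ and adapt it to $B$. Then $T$ is silent, and its edges with $B$ can be deleted. These edges are not identifiable.

Conversely, take a returned edge and any $G'$ indistinguishable from $G$. The algorithm takes $G'$ to a DAG equivalent to $G^*$, which contains that edge. By Lemma 8, this run adds or reverses no edge at $T$, except at line 6. Line 6 applies only to the bottom level $B$. It adds only edges from $B$, and it leaves $\mathrm{pa}(T)=B$ for the rest of the run. Line 8 excludes such edges. So the returned edge was already in $G'$. □

**Theorem 3. Consistency between Unlabeled and Labeled Discovery.** *Suppose $G$ has at least three maximal views, and no feature outside $\mathbf{MB}$ is adjacent to every member of $\mathbf{MB}$. If generic models on $G$ and on any DAG $G'$ have the same $p$, then $G'\sim G$ and the models agree.*

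*Proof.* By Lemma 3(c), absorbing children of $T$ in $G'$ eventually leaves at least two maximal views. A common top would allow $G$ at most two maximal views. So by Lemmas 6(a) and 3(a), the resulting model agrees with the one on $G$, and its graph is equivalent to $G$. If any child was absorbed, the last one lies outside $\mathbf{MB}$ and is adjacent to all of it, by (1). This is excluded, so nothing was absorbed. □

The number of classes need not be known when $\tau_G\ne0$. Lemma 3 remains valid for models with different numbers of classes. After absorbing and deleting sinks as above, Lemma 2(c) gives a rank that equals $k$ in one model and is $1$, $k'$ or infinite in the other.

### 3.1 Complexity

The signature has at most $2|D|-1$ terms and depends only on the parent sets of $T$ and its children. Trimming compares pairs and triples of terms, so its cost is polynomial in $|\mathbf{MB}|$. Indistinguishability is thus decided by one Markov equivalence check and one local comparison.

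Every level is the intersection of the $j$ largest terms of $\tau_G$ for some $j\ge0$. Each pass of Algorithm 1 reverses an edge at most once and makes fewer than $|D|$ deletions. Line 8 uses the local test of Maathuis et al. [23]: an orientation of the undirected edges at $T$ occurs in the equivalence class exactly when it creates no new V-structure at $T$. The algorithm therefore runs in polynomial time.

## 4 Conclusion

We have determined what unlabeled data generically reveal about the causal position of a discrete target in an arbitrary DAG. They reveal the equivalence class of the feature graph and the trimmed signature. Beyond Markov equivalence, all ambiguity comes from one operation, the silent deletion.

The results concern population distributions. Algorithm 1 starts from a representative graph, and we give no finite-sample procedure for finding one. For particular distributions, positivity may exclude some members of a class, as in the purity arguments of [24]. The proofs also rely on continuous features and on the target being the only hidden variable. Estimation, discrete features and several hidden targets are left open.
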